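# Flat Posteriors Are Mixtures of Log-Sobolev Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayes bounds that link flat minima to generalisation require small gradients and a posterior satisfying a Poincaré or log-Sobolev inequality. For non-convex losses, such inequalities generally hold only with constants exponential in the inverse temperature. We show that the first requirement supplies the second. Every posterior with finite variance and Fisher information is an exact mixture of distributions whose log-Sobolev constant is as close as we wish to that of the prior. In any dimension, the information needed to identify the component is bounded by a gradient norm. Langevin dynamics reaches a reweighting of these components in polynomial time, without convexity or mixing assumptions. We then obtain PAC-Bayes bounds in which the logarithm of the number of minima replaces the KL divergence. For Gaussian priors, the decomposition also determines the log-Sobolev deficit up to a universal constant, which answers a question of Eldan, Lehec and Shenfeld.

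## 1 Introduction

A learning algorithm receives a sample $\mathcal S_m$ of $m$ independent draws from a distribution $\mathcal D$ and returns a predictor $h\in\mathbb R^d$. Its generalisation error is the difference between the population risk $R_{\mathcal D}(h)$ and the empirical risk $\hat R_{\mathcal S_m}(h)$. A long-standing explanation for small errors when $d\gg m$ is that training ends in a *flat minimum* (Hochreiter and Schmidhuber, 1997). Flatness alone is not sufficient (Wen et al., 2023; Schliserman et al., 2025), so a theory must say what else is needed.

Haddouche et al. (2025) proposed that the missing ingredient is a Poincaré inequality for the law $Q$ of the output. Their bounds involve the product of the Poincaré constant of $Q$ and an expected squared gradient norm. For the Gibbs posterior $dQ\propto e^{-\gamma\hat R_{\mathcal S_m}}dP$, with a prior of log-Sobolev constant $c_0$, they also proved
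$$\mathrm{KL}(Q,P)\le \frac{c_0\gamma^2}{4}\,\mathbb E_Q\|\nabla\hat R_{\mathcal S_m}\|^2.\tag{1}$$

The Poincaré hypothesis is the obstacle to applying this theory beyond convexity. The perturbation argument of Holley and Stroock (1987) gives a constant exponential in $\gamma$, and this order is attained by a loss with two wells. The same constant governs the time that Langevin dynamics needs to converge. Haddouche et al. (2025) leave open how algorithms reach the minima that their theory describes.

We show that the exponential constant disappears once we condition on the minimum in which the predictor lies, and that this conditioning is cheap. Our contributions are as follows.

- **A decomposition theorem** (Theorem 2). Any Gibbs posterior is an exact mixture of *pure states* with log-Sobolev constant $2c_0$. Their average KL divergence to the prior is at most twice the right-hand side of (1). No convexity, Lipschitz or Hessian bound is used. Any constant $c>c_0$ can be achieved at a dimension-free cost, and no constant $c\le c_0$ can.
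- **An algorithmic guarantee** (Theorem 5). After time $O(c_0\gamma/\varepsilon)$, Langevin dynamics on a bounded loss is $\varepsilon$-close to a reweighting of these pure states.
- **A bound without the KL divergence to the prior** (Theorem 10 and Corollary 11). The risk of Gibbs posteriors and of Langevin dynamics is controlled by a gradient term and by the logarithm of the number of minima.
- **A description of the slack in (1)** (Theorem 12). For Gaussian priors, the slack is equivalent to the entropy of a discrete Gaussian mixture plus the distance from the posterior to that mixture.

## 2 Preliminaries

**Framework.** The loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ defines $R_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z)$ and $\hat R_{\mathcal S_m}(h)=\frac1m\sum_i\ell(h,z_i)$. Their averages under $Q$ are $R_{\mathcal D}(Q)$ and $\hat R_{\mathcal S_m}(Q)$. The space $\mathcal M$ of distributions on $\mathbb R^d$ carries the weak topology.

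We call $\mu\in\mathcal M$ *regular* if it has a finite second moment and a density $\rho$ with $\sqrt\rho\in W^{1,2}(\mathbb R^d)$. We call it *smooth* if, in addition, $\rho$ is positive and $\mathcal C^2$. The prior $P$ is always smooth. We assume that $\ell(\cdot,z)$ and $R_{\mathcal D}$ are $\mathcal C^2$ with gradients in $L^2(P)$, and that $\nabla R_{\mathcal D}=\mathbb E_z\nabla\ell(\cdot,z)$. The empirical and population Gibbs posteriors
$$d\pi_{\mathcal S}\propto e^{-\gamma\hat R_{\mathcal S_m}}dP,\qquad d\pi_{\mathcal D}\propto e^{-\gamma R_{\mathcal D}}dP$$
are then smooth.

**Background on log-Sobolev inequalities.** A distribution $\mu$ is $\texttt{L-Sob}(c)$ if
$$\mathrm{Ent}_\mu(g^2):=\mathbb E_\mu\Big[g^2\log\frac{g^2}{\mathbb E_\mu g^2}\Big]\le c\,\mathbb E_\mu\|\nabla g\|^2$$
for all $\mathcal C^\infty$ functions $g$ that are constant outside a compact set. The inequality extends to the Sobolev closure of this class. It implies $\texttt{Poinc}(c/2)$, that is, $\mathrm{Var}_\mu(g)\le\frac c2\mathbb E_\mu\|\nabla g\|^2$ (Bakry et al., 2014).

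A regular $\mu$ has a score $s_\mu=\nabla\rho/\rho$, a finite Fisher information $J(\mu)=\mathbb E_\mu\|s_\mu\|^2$ and a finite entropy $H(\mu)=-\int\rho\log\rho$. For $\nu\ll\mu$, the relative Fisher information is $\mathrm{FI}(\nu,\mu)=\mathbb E_\nu\|s_\nu-s_\mu\|^2$. If $P$ is $\texttt{L-Sob}(c_0)$, the *deficit*
$$\mathrm{Def}_P(Q):=\tfrac{c_0}4\,\mathrm{FI}(Q,P)-\mathrm{KL}(Q,P)$$
is nonnegative. Since $\mathrm{FI}(\pi_{\mathcal S},P)=\gamma^2\mathbb E_{\pi_{\mathcal S}}\|\nabla\hat R_{\mathcal S_m}\|^2$, the deficit of the Gibbs posterior is the slack in (1).

**Decompositions.** A *decomposition* of a regular $Q$ is a probability measure $M$ on $\mathcal M$ such that $Q=\int\mu\,dM(\mu)$ and $\int J(\mu)\,dM<\infty$. We set
$$\mathcal I(M)=\int\mathrm{KL}(\mu,Q)\,dM,\qquad \mathcal J(M)=\int\mathrm{FI}(\mu,Q)\,dM,\qquad \Phi_c(\mu)=\tfrac c4J(\mu)+H(\mu).$$
If we draw $\mu\sim M$ and then $h\sim\mu$, then $\mathcal I(M)$ is the mutual information between $\mu$ and $h$. The following standard chain rules are proved in Appendix A.1.

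**Lemma 1.** *Let $M$ be a decomposition of $Q$. Then $\mathcal I(M)$ and $\mathcal J(M)$ are finite, and for every $\Pi\in\mathcal M$ and every smooth $P$,*
$$\int\mathrm{KL}(\mu,\Pi)\,dM=\mathrm{KL}(Q,\Pi)+\mathcal I(M),\qquad\int\mathrm{FI}(\mu,P)\,dM=\mathrm{FI}(Q,P)+\mathcal J(M),$$
$$\int\Phi_c(\mu)\,dM=\Phi_c(Q)+\tfrac c4\mathcal J(M)-\mathcal I(M).\tag{2}$$

A *reweighting* of $Q$ is a distribution $\nu=g^2Q$, where $g$ is bounded and weakly differentiable and $\mathrm{FI}(\nu,Q)=4\mathbb E_Q\|\nabla g\|^2$ is finite. It inherits a decomposition from $Q$:
$$\nu=\int\nu_\mu\,dM_\nu(\mu),\qquad \nu_\mu=\frac{g^2\mu}{\mathbb E_\mu g^2},\qquad dM_\nu=(\mathbb E_\mu g^2)\,dM.$$
We write $\mathcal I_\nu=\int\mathrm{KL}(\nu_\mu,\nu)\,dM_\nu$ and $\mathcal J_\nu=\int\mathrm{FI}(\nu_\mu,\nu)\,dM_\nu$.

## 3 Flatness makes a posterior a mixture of log-Sobolev posteriors

### 3.1 A dimension-free decomposition

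**Theorem 2.** *For every regular $Q$ and every $c>0$, there is a decomposition $M$ of $Q$ with the following properties.*

*(i) $M$-almost every $\mu$ is $\texttt{L-Sob}(c)$.*

*(ii) For every reweighting $\nu$ of $Q$,*
$$\int\mathrm{KL}(\nu_\mu,\mu)\,dM_\nu\le\tfrac c4\,\mathrm{FI}(\nu,Q),\tag{3}$$
$$\mathcal J_\nu\le\tfrac4c\,\mathcal I_\nu+\mathrm{FI}(\nu,Q).\tag{4}$$

*(iii) For every smooth $P$ that is $\texttt{L-Sob}(c_0)$ with $c_0<c$, and every reweighting $\nu$ of $Q$ with $\mathrm{FI}(\nu,P)<\infty$,*
$$\mathcal I_\nu\le\frac{c}{c-c_0}\Big(\mathrm{Def}_P(\nu)+\tfrac{c_0}4\,\mathrm{FI}(\nu,Q)\Big).\tag{5}$$
*In particular, if $\mathrm{FI}(Q,P)<\infty$, then*
$$\mathcal I(M)\le\frac c{c-c_0}\,\mathrm{Def}_P(Q),\qquad\mathcal J(M)\le\frac4{c-c_0}\,\mathrm{Def}_P(Q).$$

We call the components of $M$ the *pure states of $Q$ at scale $c$*.

**On the role of each property.** One could expect to achieve (i) by cutting $Q$ into very small pieces, but identifying such a piece takes information of order at least $d$. Property (iii) shows that the cost depends only on the flatness of $Q$. Property (ii) shows that the same pure states describe every distribution close to $Q$ in Fisher information, even one that weights the minima very differently. This is what allows us to treat an algorithm that has not mixed.

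**Proof of Theorem 2.** Let $M$ minimise $\int\Phi_c\,dM$ over all decompositions of $Q$. A minimiser exists by Lemma 13 in Appendix A.2. We compare it with two competitors.

*Splitting.* Fix a reweighting $\nu=g^2Q$ and a number $p>0$ with $p\sup g^2\le\frac12$. For $M$-almost every $\mu$ we have $\mathbb E_\mu\|\nabla g\|^2<\infty$. With $w=\mathbb E_\mu g^2$, write
$$\mu=pw\,\nu_\mu+(1-pw)\,\mu',\qquad\mu'=\frac{(1-pg^2)\mu}{1-pw}.$$
If $w=0$, the first term is absent. Both components are regular by the product rule. This two-point decomposition of $\mu$ has
$$\mathcal J=4p\,\mathbb E_\mu\|\nabla g\|^2+4p^2\,\mathbb E_\mu\frac{g^2\|\nabla g\|^2}{1-pg^2}=4p\,\mathbb E_\mu\frac{\|\nabla g\|^2}{1-pg^2}$$
and $\mathcal I\ge pw\,\mathrm{KL}(\nu_\mu,\mu)=p\,\mathrm{Ent}_\mu(g^2)$. By (2),
$$pw\,\Phi_c(\nu_\mu)+(1-pw)\,\Phi_c(\mu')-\Phi_c(\mu)\le p\Big[c\,\mathbb E_\mu\frac{\|\nabla g\|^2}{1-pg^2}-\mathrm{Ent}_\mu(g^2)\Big].\tag{6}$$

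Splitting every $\mu$ in a measurable set $A\subset\mathcal M$ gives another decomposition of $Q$. By minimality, the right-hand side of (6) has a nonnegative integral over $A$. Divide by $p$ and let $p\to0$. Since $A$ is arbitrary,
$$\mathrm{Ent}_\mu(g^2)\le c\,\mathbb E_\mu\|\nabla g\|^2\qquad\text{for $M$-almost every }\mu.\tag{7}$$
Integrating (7) gives (3).

By homogeneity, (7) does not require $\mathbb E_Qg^2=1$. If $g$ is $\mathcal C^\infty$ and constant outside a compact set, both sides are weakly continuous in $\mu$, so (7) holds on the whole support of $M$. This support has full measure and does not depend on $g$, which proves (i).

*Merging.* Now split every $\mu$, and then replace all the components $\nu_\mu$ by their barycentre $\nu$. These components have total weight $p$, and the result is again a decomposition of $Q$. By (2), the merging step changes the objective by
$$p\Big[\Phi_c(\nu)-\int\Phi_c(\nu_\mu)\,dM_\nu\Big]=p\big[\mathcal I_\nu-\tfrac c4\mathcal J_\nu\big].$$
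The total change is nonnegative. Using (6) and dropping its entropy term, we obtain
$$0\le c\,\mathbb E_Q\frac{\|\nabla g\|^2}{1-pg^2}+\mathcal I_\nu-\tfrac c4\mathcal J_\nu.$$
Letting $p\to0$ gives (4).

*Using the prior.* Apply the log-Sobolev inequality of $P$ to each $\nu_\mu$ and average. Lemma 1 gives
$$\mathrm{KL}(\nu,P)+\mathcal I_\nu\le\tfrac{c_0}4\big(\mathrm{FI}(\nu,P)+\mathcal J_\nu\big).$$
Together with (4), this yields $\mathcal I_\nu\le\mathrm{Def}_P(\nu)+\frac{c_0}c\mathcal I_\nu+\frac{c_0}4\mathrm{FI}(\nu,Q)$. Since $\mathcal I_\nu$ is finite, (5) follows. The last two bounds are (5) and (4) for $\nu=Q$. ∎

### 3.2 Gibbs posteriors without an exponential constant

Taking $Q=\pi_{\mathcal S}$ and $c=2c_0$, and using Lemma 1, gives the following.

**Corollary 3.** *Let $P$ be $\texttt{L-Sob}(c_0)$. For every sample and every $\gamma>0$, the Gibbs posterior is a mixture $\int\mu\,dM$ of distributions that are $\texttt{L-Sob}(2c_0)$, hence $\texttt{Poinc}(c_0)$, and*
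$$\int\mathrm{KL}(\mu,P)\,dM\le\frac{c_0\gamma^2}2\,\mathbb E_{\pi_{\mathcal S}}\|\nabla\hat R_{\mathcal S_m}\|^2-\mathrm{KL}(\pi_{\mathcal S},P).$$

Risks and expected gradient norms are linear in the posterior. A PAC-Bayes bound for Poincaré posteriors can therefore be applied to each pure state and averaged, provided its other hypotheses hold for those states. The Poincaré constant becomes $c_0$, and the complexity term (1) at most doubles.

**Can the constants be improved?** The next result shows that the prior's constant is the exact threshold.

**Proposition 4.** *Every decomposition of $\mathcal N(0,s\,\mathrm{Id})$ into $\texttt{Poinc}(c/2)$ distributions satisfies $\mathcal I(M)\ge\frac d2\log\frac{2s}c$.*

**Proof.** Each component has covariance at most $\frac c2\mathrm{Id}$, so its entropy is at most that of $\mathcal N(0,\frac c2\mathrm{Id})$. The claim follows from $\mathcal I(M)=H(Q)-\int H(\mu)\,dM$. ∎

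Take $P=\mathcal N(0,\mathrm{Id})$, so that $c_0=2$ and the deficit of $\mathcal N(0,s\,\mathrm{Id})$ is $\frac d2(s^{-1}-1+\log s)$. For $s=1+d^{-1/2}$ the deficit is at most $\frac14$, whereas $\mathcal I(M)\to\infty$ with $d$ for any $c\le c_0$. For $s=1+2\eta$ and $c=2(1+\eta)$, the ratio of the lower bound to the upper bound of Theorem 2 tends to $\frac12$ as $\eta\to0$. The factor $c/(c-c_0)$ thus has the right order.

**Comparison to literature.** The closest result that we know is due to Austin (2018). He repeatedly splits a measure on a finite product space so as to decrease an information functional. Most of the resulting components satisfy a transport inequality up to an additive error. Our splitting step is inspired by his argument. It also draws on the characterisation of strong data processing inequalities through convex envelopes (Ahlswede and Gács, 1976; Anantharam et al., 2013). Minimising $\Phi_c$ gives an exact log-Sobolev inequality for almost every component, and the merging step gives uniformity over reweightings.

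Other decompositions have different costs. Expander decompositions of graphs lose a logarithm of the number of vertices (Kannan et al., 2004). Isotropic stochastic localisation (see Chen and Eldan, 2022) produces log-concave components under a Hessian bound, but generally reveals information of order $d$. Eldan (2018) obtains approximate decompositions when the set of gradients has small Gaussian width.

## 4 Langevin dynamics reaches the pure states in polynomial time

Write $d\pi_{\mathcal S}=e^{-U}dh$ and consider
$$dh_t=-\nabla U(h_t)\,dt+\sqrt2\,dB_t,\qquad h_0\sim P.$$
For a Gaussian prior, this is noisy gradient flow with weight decay. We stop at a time drawn uniformly from $[0,T]$ and denote the law of the output by $\nu$.

**Theorem 5.** *Let $P$ be $\texttt{L-Sob}(c_0)$ and let $\ell$ take values in $[0,1]$. Fix $c\ge2c_0$, $\varepsilon\in(0,1]$ and $T\ge c\gamma/\varepsilon$. Let $M$ be the decomposition of $\pi_{\mathcal S}$ into pure states at scale $c$, and set*
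$$F=c_0\gamma^2\,\mathbb E_\nu\|\nabla\hat R_{\mathcal S_m}\|^2.$$
*Then $\nu$ is a reweighting of $\pi_{\mathcal S}$, and the following hold.*

*(i) Local equilibrium:* $\ \mathrm{KL}\big(\nu,\int\mu\,dM_\nu\big)\le\int\mathrm{KL}(\nu_\mu,\mu)\,dM_\nu\le\varepsilon/4$.

*(ii) Low complexity:* $\ \int\mathrm{KL}(\nu_\mu,P)\,dM_\nu\le F+\varepsilon$.

*(iii) Near-stationarity:* $\ \int\mathrm{FI}(\nu_\mu,\pi_{\mathcal S})\,dM_\nu\le(4F+6\varepsilon)/c$.

*(iv) Finite approximation: for every $\eta\in(0,1)$, there are $\lceil\eta^{-2}e^{(F+2)/\eta}\rceil$ pure states whose uniform mixture is within $2\eta+\sqrt\varepsilon$ of $\nu$ in total variation.*

The proof is in Appendix B.1. The pure states do not depend on $T$. After a time linear in $\gamma$, all that remains to converge is their weights.

**On the location of the components.** The next proposition interprets (iii). A distribution with small Fisher information is metastable and sits on an approximate local minimum. Its averaged Hessian has a dimension-free Frobenius norm, so the number of sharply curved directions is also dimension-free.

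**Proposition 6.** *Let $P=\mathcal N(0,\sigma^2\mathrm{Id})$ and let $\hat R_{\mathcal S_m}$ have a bounded Hessian. For a regular $\mu$, put $\alpha=\mathrm{FI}(\mu,\pi_{\mathcal S})$ and $G=\mathbb E_\mu\|\nabla\hat R_{\mathcal S_m}\|^2$.*

*(i) In time $t$, the dynamics started from $\mu$ moves by at most $\sqrt{t\alpha/2}$ in total variation.*

*(ii) $\|\mathbb E_\mu\nabla U\|^2\le\alpha$ and $\mathbb E_\mu\nabla^2U\succeq-\frac\alpha4\mathrm{Id}$.*

*(iii) $\|\mathbb E_\mu\nabla^2\hat R_{\mathcal S_m}\|_{\mathrm F}^2\le2G(\sigma^{-2}+\alpha+\gamma^2G)$.*

The proof is in Appendix B.2. For an $L$-Lipschitz loss, $F\le c_0\gamma^2L^2$. Choosing $c=\max\{2c_0,(4c_0\gamma^2L^2+6)/\alpha\}$ then makes the components $\nu_\mu$ have average Fisher information at most $\alpha$. The required time is polynomial in $c_0,\gamma,L,1/\alpha,1/\varepsilon$ and does not depend on $d$.

**Comparison to literature.** The decay of the time-averaged Fisher information is known (Balasubramanian et al., 2022). So is the principle that it implies local equilibrium when suitable regions or components are available (Cheng et al., 2023; Liu et al., 2024; see also Koehler et al., 2024). Those works assume the components or construct them for particular models. Theorem 5 shows that they always exist and bounds their complexity. It does not assert that the training loss is small, which would be false for general losses.

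## 5 Generalisation through flatness and the number of minima

The decomposition suggests charging an algorithm only for its choice of pure state. The following quantity counts the available choices.

**Definition 7.** For a smooth $\pi$ and $c>0$, let
$$K_c(\pi)=\inf_{\Pi\in\mathcal M}\ \sup_{\nu\text{ regular}}\Big\{\mathrm{KL}(\nu,\Pi)-\tfrac c4\,\mathrm{FI}(\nu,\pi)\Big\},$$
where the supremum is restricted to $\mathrm{FI}(\nu,\pi)<\infty$.

**Lemma 8.**

*(i) If $\pi$ is a mixture of $N$ distributions that are $\texttt{L-Sob}(c)$, with arbitrary weights, then $K_c(\pi)\le\log N$.*

*(ii) Conversely, the pure states of $\pi$ at scale $2c$ satisfy $\mathcal I_\nu\le2K_c(\pi)+c\,\mathrm{FI}(\nu,\pi)$ for every reweighting $\nu$.*

*(iii) If $P$ is $\texttt{L-Sob}(c_0)$ and $R_{\mathcal D}$ is $L$-Lipschitz, then $K_{2c_0}(\pi_{\mathcal D})\le c_0\gamma^2L^2/2$.*

The proof is in Appendix B.3. By (i) and (ii), $K_c$ acts as the logarithm of the number of minima. By (iii), it is never much larger than the worst case of (1). We measure flatness through the fluctuations of the gradient.

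**Assumption 9.** There are $\kappa>0$ and $\tau:\mathbb R^d\to\mathbb R_+$ such that, for all $h$ and all sample sizes $k$,
$$\mathbb E_{\mathcal S_k}\exp\Big(\frac{k\|\nabla\hat R_{\mathcal S_k}(h)-\nabla R_{\mathcal D}(h)\|^2-\tau(h)}\kappa\Big)\le1.$$

An $L$-Lipschitz loss satisfies this with $\kappa=16L^2$ and $\tau=6L^2$. If $\nabla\ell(h,z)$ is sub-Gaussian with covariance proxy $\Sigma(h)$, one can take $\kappa=4\sup_h\|\Sigma(h)\|_{op}$ and $\tau(h)=2\,\mathrm{trace}\,\Sigma(h)$. Both claims are checked in Appendix A.3. Thus $\mathbb E_Q\tau$ plays the part of the flatness term $\mathbb E_Q\mathbb E_z\|\nabla\ell\|^2$.

**Theorem 10.** *Let $\ell$ take values in $[0,1]$ and satisfy Assumption 9. Let $P$ be any smooth prior, let $\lambda\in(0,2)$ and $\delta\in(0,1)$, and suppose that $c\kappa\gamma^2\le m$. With probability at least $1-\delta$, every regular $Q$ satisfies*
$$R_{\mathcal D}(Q)\le\frac1{1-\lambda/2}\Big[\hat R_{\mathcal S_m}(Q)+\frac{c\gamma^2}{\lambda m^2}\,\mathbb E_Q\tau+\frac{2K_c(\pi_{\mathcal D})+2+c\,\mathrm{FI}(Q,\pi_{\mathcal S})+2\log(2/\delta)}{\lambda m}\Big].$$

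The Fisher term vanishes for the Gibbs posterior. For Langevin dynamics, $c\,\mathrm{FI}(\nu,\pi_{\mathcal S})\le1$ as soon as $T\ge c\gamma$. The restriction on $\gamma$ can be removed when the number of minima is bounded uniformly over the data.

**Corollary 11.** *Let $\ell$, $P$ and $\delta$ be as in Theorem 10, and let $c,\gamma>0$ be arbitrary. Suppose that $K_c(\pi_{\mathcal D'})\le K$ whenever $\mathcal D'$ is a mixture of $\mathcal D$ and an empirical measure. With probability at least $1-\delta$, every regular $Q$ with $c\,\mathrm{FI}(Q,\pi_{\mathcal S})\le1$ satisfies*
$$R_{\mathcal D}(Q)\le2\hat R_{\mathcal S_m}(Q)+\frac{2c\gamma^2}{m^2}\,\mathbb E_Q\tau+\Big(\frac2m+\frac{4c\kappa\gamma^2}{m^2}\Big)\Big(2K+3+2\log\frac{2m}\delta\Big).$$

Both proofs are in Appendix B.4.

**Comparison to literature.** Suppose that each of these Gibbs posteriors is a mixture of $N$ densities with $(2/c)$-strongly convex potentials. Then one can take $K=\log N$, whatever the depths of the minima, the barriers between them, or their distance from the prior. By contrast, $\mathrm{KL}(Q,P)$ and its upper bound (1) grow with that distance. The Langevin bound of Harel et al. (2025) has a complexity term of order $\gamma$, and Maurer et al. (2025) evaluate the divergence to the prior by integrating over temperatures.

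Our proof uses distribution-dependent priors (Catoni, 2007; Lever et al., 2013), with the weights of the minima left free. The corollary also uses priors built from part of the sample (Ambroladze et al., 2006; Negrea et al., 2019). Like other distribution-dependent bounds, ours are not fully empirical.

## 6 On the shape of pure states under a Gaussian prior

Let $\mathcal N_y=\mathcal N(y,\sigma^2\mathrm{Id})$ and $P=\mathcal N_0$, so that $c_0=2\sigma^2$. Translates of the prior are the usual posteriors in PAC-Bayesian studies of sharpness, and they have zero deficit. The next theorem shows that a posterior with small deficit is close to a low-entropy mixture of them. We write $S(p)$ for the Shannon entropy of a discrete distribution $p$.

**Theorem 12.** *Let $Q$ be regular.*

*(i) There is $\zeta\in\mathcal M$ such that $\mathrm{KL}\big(Q,\int\mathcal N_y\,d\zeta(y)\big)\le\mathrm{Def}_P(Q)$. The constant $1$ is optimal.*

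*(ii) For a universal constant $C$,*
$$\mathrm{Def}_P(Q)\le\inf\Big\{S(p)+\sigma^2\sum_jp_j\,\mathrm{FI}(Q_j,\mathcal N_{y_j})\Big\}\le C\,\mathrm{Def}_P(Q),$$
*where the infimum is over countable decompositions $Q=\sum_jp_jQ_j$ and points $y_j\in\mathbb R^d$.*

The proof is in Appendix B.5.

**Comparison with Eldan et al. (2020).** These authors proposed measuring the stability of the Gaussian log-Sobolev inequality by the distance to Gaussian mixtures, and proved a dimension-dependent Wasserstein bound of this kind. They asked whether there is always a discrete mixture whose entropy and squared Wasserstein distance to $Q$ are both at most a universal multiple of the deficit.

Theorem 12 gives a positive answer. Indeed, convexity, Talagrand's inequality and the log-Sobolev inequality yield
$$\sigma^{-2}\,W_2^2\Big(Q,\sum_jp_j\mathcal N_{y_j}\Big)\le2\sum_jp_j\,\mathrm{KL}(Q_j,\mathcal N_{y_j})\le\sigma^2\sum_jp_j\,\mathrm{FI}(Q_j,\mathcal N_{y_j}).$$
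Fathi et al. (2016) proved stability for measures that satisfy a Poincaré inequality. Theorem 2 reduces the general case to theirs.

## 7 Conclusion

The expected squared gradient norm bounds the cost of splitting a Gibbs posterior into components that are nearly as well behaved as the prior. Langevin dynamics equilibrates within these components quickly, and their number can replace the KL divergence in generalisation bounds.

Two limitations remain. The decomposition is variational, and we do not give an algorithm that computes it. Our dynamical result concerns continuous-time Langevin dynamics, and we do not know whether it extends to stochastic gradient descent with minibatch noise alone.

## Appendix A. Supplementary details

### A.1 Chain rules

**Proof of Lemma 1.** Choose jointly measurable versions of the densities $\rho_\mu$ and their gradients, for instance as limits of mollifications. Since $\|\nabla\rho_\mu\|_{L^1}\le\sqrt{J(\mu)}$, Fubini's theorem shows that the density of $Q$ has weak gradient $\int\nabla\rho_\mu\,dM$. Hence
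$$s_Q(h)=\mathbb E[s_\mu(h)\mid h].$$
For every vector field $b$, orthogonality then gives
$$\mathbb E\|s_\mu(h)-b(h)\|^2=\mathbb E\|s_Q(h)-b(h)\|^2+\mathcal J(M).$$
Taking $b=s_P$ proves the identity for $\mathrm{FI}$. Taking $b=0$ gives $\int J\,dM=J(Q)+\mathcal J(M)$.

The identity for $\mathrm{KL}$ is the usual chain rule. The function $H(\mu)$ is $M$-integrable, because it is bounded above by an affine function of the second moment and below by (8). Thus $\mathcal I(M)=H(Q)-\int H\,dM$ is finite, and (2) follows. ∎

### A.2 Existence of an optimal decomposition

**Lemma 13.** *For regular $Q$, the functional $\int\Phi_c\,dM$ attains its minimum over the decompositions of $Q$.*

**Proof.** The Gagliardo–Nirenberg inequality for $u=\sqrt\rho$, with exponent $q=2+2/d$, gives
$$\int\rho\log_+\rho\le d\int u^q\le C_d\sqrt{J(\mu)}.\tag{8}$$
Extend $\Phi_c$ to $\mathcal M$ by setting
$$\Phi_c(\mu)=\tfrac c4J(\mu)+\int\rho\log_-\rho-\int\rho\log_+\rho$$
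when $\sqrt\rho\in W^{1,2}$, and $\Phi_c(\mu)=+\infty$ otherwise. By (8), $\Phi_c\ge\frac c8J-C_{c,d}$. These dimension-dependent constants are used only for existence and integrability.

We claim that $\Phi_c$ is lower semicontinuous. Let $\mu_n\to\mu$ with $\Phi_c(\mu_n)$ bounded. Then $u_n=\sqrt{\rho_n}$ is bounded in $W^{1,2}$. Along a subsequence, it converges to some $u$ weakly in $W^{1,2}$, in $L^2_{\rm loc}$ and almost everywhere. Necessarily $\mu=u^2dh$, so $\|u\|_2=1$ and the convergence holds in $L^2$. By Gagliardo–Nirenberg, it also holds in $L^q$.

The $\log_+$ integrals therefore converge, by dominated convergence with the majorants $d\,u_n^q$. The $\log_-$ integral is lower semicontinuous by Fatou's lemma, and so is $J$ by weak convergence. This proves the claim.

The set of $M$ with barycentre $Q$ is closed. To see that it is tight, choose compact sets $A_j$, $j\ge1$, with $Q(A_j^c)\le\eta4^{-j}$. By Markov's inequality, every such $M$ gives mass at least $1-\eta$ to the compact set $\{\mu:\mu(A_j^c)\le2^{-j}\text{ for all }j\}$.

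The lower semicontinuous functional $\int\Phi_c\,dM$ thus attains its minimum. This minimum is at most $\Phi_c(Q)<\infty$, so the minimiser has $\int J\,dM<\infty$. ∎

### A.3 Examples for Assumption 9

Let $\Delta=\nabla\hat R_{\mathcal S_k}(h)-\nabla R_{\mathcal D}(h)$ and let $\xi$ be a standard Gaussian vector. We use the identity $e^{\theta\|v\|^2}=\mathbb E_\xi\, e^{\sqrt{2\theta}\langle\xi,v\rangle}$.

In the sub-Gaussian case, $\mathbb Ee^{\langle v,\sqrt k\Delta\rangle}\le e^{v^\top\Sigma v/2}$ for all $v$. For $\kappa\ge4\|\Sigma\|_{op}$, it follows that
$$\mathbb Ee^{k\|\Delta\|^2/\kappa}\le\det(\mathrm{Id}-2\Sigma/\kappa)^{-1/2}\le e^{2\,\mathrm{trace}(\Sigma)/\kappa}.$$

In the Lipschitz case, let $v_i=\nabla\ell(h,z_i)$ and let $\epsilon_i$ be independent signs. Symmetrisation, the bound $\cosh x\le e^{x^2/2}$ and Jensen's inequality give
$$\mathbb Ee^{\theta\|\Delta\|^2}\le\mathbb Ee^{4\theta\|\frac1k\sum_i\epsilon_iv_i\|^2}\le\mathbb Ee^{\frac{4\theta}{k^2}\sum_i\langle\xi,v_i\rangle^2}\le(1-8\theta L^2/k)^{-1/2}.$$
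At $\theta=k/(16L^2)$, the right-hand side is $\sqrt2\le e^{6/16}$.

### A.4 A quantisation lemma

We use the strong functional representation lemma of Li and El Gamal (2018). If $I=I(Y;Y')$ is finite, there is a variable $Z$, independent of $Y$, such that $Y'$ is a function of $(Y,Z)$ and has conditional Shannon entropy at most $I+\log_2(I+1)+4$ given $Z$, with all quantities in bits.

Converting to nats and fixing a suitable value of $Z$, we obtain a map $q$ with countable range such that
$$S(q(Y))+\mathbb E\|Y-q(Y)\|^2\le3I(Y;Y')+3+\mathbb E\|Y-Y'\|^2.\tag{9}$$
The next lemma removes the additive constant.

**Lemma 14.** *Let $Y$ and $Y'$ have the same law on $\mathbb R^d$, with $I(Y;Y')\le a$ and $\mathbb E\|Y-Y'\|^2\le a$. Then some map $q$ with countable range satisfies $S(q(Y))+\mathbb E\|Y-q(Y)\|^2\le Ca$, where $C$ is universal.*

**Proof.** If $a=0$, then $Y$ is constant. If $a\ge2^{-8}$, use (9). We may therefore assume $0<a<2^{-8}$.

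Let $\varphi(y,y')=\min\{\|y-y'\|^2,1\}$ and let $Y''$ be an independent copy of $Y$. The squared $L^2$ distance between the square roots of two densities is at most their KL divergence. The triangle inequality therefore gives
$$\sqrt{\mathbb E\varphi(Y,Y'')}\le\sqrt{\mathbb E\varphi(Y,Y')}+\sqrt a\le2\sqrt a.$$
Hence some $y_0$ satisfies $\mathbb E\varphi(Y,y_0)\le4a$. In particular, $\mathbb P(\|Y'-y_0\|>1)\le4a$.

Define
$$v(y)=\mathbb E\big[\|Y'-y\|^2\mid Y=y\big],\qquad B=\big\{y:\|y-y_0\|>1+\sqrt{2v(y)}\big\}.$$
Outside $B$, set $q=y_0$. There $\|y-y_0\|^2\le2\varphi(y,y_0)+4v(y)$, so this region contributes at most $12a$ to the squared error.

For $y\in B$, Markov's inequality gives $\mathbb P(\|Y'-y_0\|>1\mid Y=y)\ge\frac12$. The KL divergence from this conditional law of $Y'$ to its marginal is thus at least
$$\tfrac12\log\tfrac1{4a}-\log2\ge\tfrac14\log\tfrac1a.$$
Consequently $b:=\mathbb P(Y\in B)\le4a/\log(1/a)$. The indicator of $\{Y\in B\}$ then has entropy at most $b\log(e/b)\le8a$.

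On $B$, choose $q$ by applying (9) conditionally on $Y\in B$. Since $b\,I(Y;Y'\mid Y\in B)\le a$, this contributes at most $3a+3b+a$ to the total. Adding the three contributions proves the lemma. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 5

Write $\pi=\pi_{\mathcal S}$. The density $dP/d\pi$ lies in $[e^{-\gamma},e^\gamma]$. The dynamics is reversible with respect to $\pi$, so the same bounds hold for the density of the law $\nu_t$ of $h_t$, and for that of $\nu$. The entropy dissipation identity (Bakry et al., 2014) and the convexity of Fisher information give
$$\mathrm{FI}(\nu,\pi)\le\frac1T\int_0^T\mathrm{FI}(\nu_t,\pi)\,dt\le\frac{\mathrm{KL}(P,\pi)}T\le\frac\gamma T\le\frac\varepsilon c.$$
Thus $\nu$ is a reweighting of $\pi$. This step does not use the log-Sobolev inequality of $P$.

*(i)* This follows from (3) and the joint convexity of $\mathrm{KL}$.

*(ii)* We have $c/(c-c_0)\le2$ and $\mathrm{FI}(\nu,P)\le2\,\mathrm{FI}(\nu,\pi)+2F/c_0$. Lemma 1 and (5) give
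$$\int\mathrm{KL}(\nu_\mu,P)\,dM_\nu=\mathrm{KL}(\nu,P)+\mathcal I_\nu\le\tfrac{c_0}2\big(\mathrm{FI}(\nu,P)+\mathrm{FI}(\nu,\pi)\big)\le F+\tfrac34\varepsilon.$$

*(iii)* By Lemma 1 and (4), the integral equals $\mathrm{FI}(\nu,\pi)+\mathcal J_\nu$ and is at most $2\,\mathrm{FI}(\nu,\pi)+\frac4c\mathcal I_\nu$. Now use $\mathcal I_\nu\le F+\varepsilon$.

*(iv)* We use the standard soft-covering argument. Let $r_\mu=d\nu_\mu/d\nu$ and $t=(F+2)/\eta$. Draw $\mu\sim M_\nu$ and $h\sim\nu_\mu$. Then
$$\mathbb E\log_+r_\mu(h)\le\mathcal I_\nu+e^{-1}\le F+2,$$
so $\mathbb P(r_\mu(h)>e^t)\le\eta$.

Draw $\mu_1,\dots,\mu_N$ independently from $M_\nu$, with $N\ge e^t/\eta^2$. Split each $r_{\mu_j}$ according to whether it exceeds $e^t$. The large values contribute at most $2\eta$ to $\mathbb E\|\frac1N\sum_jr_{\mu_j}-1\|_{L^1(\nu)}$. By a variance bound, the remaining values contribute at most $\sqrt{e^t/N}\le\eta$.

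By (i) and Pinsker's inequality, replacing each $\nu_{\mu_j}$ by $\mu_j$ adds at most $\sqrt{\varepsilon/8}$ in expected total variation. Some realisation therefore has the required accuracy. ∎

### B.2 Proof of Proposition 6

*(i)* Let $g=\sqrt{d\mu/d\pi_{\mathcal S}}$ and let $(\mathsf P_t)$ be the Langevin semigroup. Jensen's inequality and the spectral theorem bound the Hellinger affinity:
$$A:=\mathbb E_{\pi_{\mathcal S}}\Big[g\sqrt{\mathsf P_t(g^2)}\Big]\ge\mathbb E_{\pi_{\mathcal S}}[g\,\mathsf P_tg]\ge e^{-t\alpha/4}.$$
The total variation distance is at most $\sqrt{1-A^2}\le\sqrt{t\alpha/2}$.

*(ii)* Put $r=s_\mu+\nabla U$, so that $\mathbb E_\mu\|r\|^2=\alpha$. Since $\mathbb E_\mu s_\mu=0$, we have $\mathbb E_\mu\nabla U=\mathbb E_\mu r$, which gives the first claim. For a unit vector $v$, write $s_v=\langle s_\mu,v\rangle$ and $r_v=\langle r,v\rangle$. Integration by parts gives
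$$\mathbb E_\mu\partial_v^2U=-\mathbb E_\mu[s_v\,\partial_vU]=\mathbb E_\mu[s_v^2-s_vr_v]\ge-\tfrac14\mathbb E_\mu r_v^2\ge-\tfrac\alpha4.$$

*(iii)* The $i$-th row of $\mathbb E_\mu\nabla^2\hat R_{\mathcal S_m}$ is $-\mathbb E_\mu[\partial_i\hat R_{\mathcal S_m}\,s_\mu]$. By Cauchy–Schwarz, the squared Frobenius norm is at most $G\sup_v\mathbb E_\mu s_v^2$.

Expanding $\mathbb E_\mu(s_v+\langle h,v\rangle/\sigma^2)^2$ and using $\mathbb E_\mu[s_v\langle h,v\rangle]=-1$ gives
$$\mathbb E_\mu s_v^2\le2\sigma^{-2}+\mathrm{FI}(\mu,P)\le2\sigma^{-2}+2\alpha+2\gamma^2G.\qquad∎$$

### B.3 Proof of Lemma 8

*(i)* Let $\pi=\sum_jw_j\mu_j$ and $\Pi=\frac1N\sum_j\mu_j$. Given $\nu=g^2\pi$, write $\nu=\sum_jv_j\nu_j$ with $\nu_j\propto g^2\mu_j$ and $v_j=w_j\mathbb E_{\mu_j}g^2$. Data processing gives
$$\mathrm{KL}(\nu,\Pi)\le\sum_jv_j\log(Nv_j)+\sum_jw_j\,\mathrm{Ent}_{\mu_j}(g^2)\le\log N+\tfrac c4\,\mathrm{FI}(\nu,\pi).$$

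*(ii)* Fix $K>K_c(\pi)$ and a distribution $\Pi$ for which the supremum in Definition 7 is at most $K$. Apply this bound to each $\nu_\mu$, then use Lemma 1 and (4) at scale $2c$:
$$\mathcal I_\nu\le\int\mathrm{KL}(\nu_\mu,\Pi)\,dM_\nu\le K+\tfrac c4\big(\mathrm{FI}(\nu,\pi)+\mathcal J_\nu\big)\le K+\tfrac c2\,\mathrm{FI}(\nu,\pi)+\tfrac12\mathcal I_\nu.$$
Rearrange and let $K\downarrow K_c(\pi)$.

*(iii)* Take $\Pi=P$ and use
$$\mathrm{KL}(\nu,P)\le\tfrac{c_0}4\,\mathrm{FI}(\nu,P)\le\tfrac{c_0}2\big(\mathrm{FI}(\nu,\pi_{\mathcal D})+\gamma^2L^2\big).\qquad∎$$

### B.4 Proofs of Theorem 10 and Corollary 11

**Proof of Theorem 10.** We may assume that $K=K_c(\pi_{\mathcal D})$ is finite. Choose a nearly optimal distribution in Definition 7 and average it with a standard Gaussian, which costs at most $\log2$. This gives a data-free $\Pi$ such that, for every regular $Q$, the divergence $X=\mathrm{KL}(Q,\Pi)$ is finite and
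$$X\le K+1+\tfrac c4\,\mathrm{FI}(Q,\pi_{\mathcal D})\le K+1+\tfrac c2\,\mathrm{FI}(Q,\pi_{\mathcal S})+\tfrac{c\gamma^2}2\,\mathbb E_Q\|\Delta\|^2,$$
where $\Delta=\nabla\hat R_{\mathcal S_m}-\nabla R_{\mathcal D}$.

Assumption 9, Markov's inequality and the Donsker–Varadhan inequality show that, with probability at least $1-\delta/2$, every $Q$ satisfies
$$m\,\mathbb E_Q\|\Delta\|^2\le\mathbb E_Q\tau+\kappa\big(X+\log(2/\delta)\big).$$
Since $c\kappa\gamma^2\le m$, we can substitute and absorb $X/2$ into the left-hand side:
$$X\le2K+2+c\,\mathrm{FI}(Q,\pi_{\mathcal S})+\frac{c\gamma^2}m\,\mathbb E_Q\tau+\log(2/\delta).\tag{10}$$

For $x\in[0,1]$ we have $e^{-\lambda x}\le1-\lambda(1-\lambda/2)x$. Hence, for each $h$,
$$\mathbb E\exp\Big(\lambda m\big[(1-\lambda/2)R_{\mathcal D}(h)-\hat R_{\mathcal S_m}(h)\big]\Big)\le1.$$
The same change of measure shows that, with probability at least $1-\delta/2$, every $Q$ satisfies
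$$(1-\lambda/2)\,R_{\mathcal D}(Q)\le\hat R_{\mathcal S_m}(Q)+\frac{X+\log(2/\delta)}{\lambda m}.$$
A union bound and (10) complete the proof. ∎

**Proof of Corollary 11.** Let $k=\min\{m,\lfloor m^2/(c\kappa\gamma^2)\rfloor\}$. If $k=0$, the claimed bound exceeds $1$. Otherwise, $1/k\le1/m+2c\kappa\gamma^2/m^2$.

Consider the $m$ cyclic blocks $B$ of $k$ consecutive indices. For each block, condition on the observations outside it. Apply Theorem 10 to the $k$ remaining observations, with $\lambda=1$, confidence $\delta/m$, inverse temperature $\gamma k/m$ and prior proportional to
$$\exp\Big(-\frac\gamma m\sum_{i\notin B}\ell(\cdot,z_i)\Big)P.$$
The condition of the theorem holds by the choice of $k$. The empirical Gibbs posterior is still $\pi_{\mathcal S}$. The population one is $\pi_{\mathcal D'}$, where $\mathcal D'=\frac km\mathcal D+\frac1m\sum_{i\notin B}\delta_{z_i}$.

Take a union bound and average the $m$ inequalities. The empirical risks of the blocks average to $\hat R_{\mathcal S_m}$. ∎

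### B.5 Proof of Theorem 12

By scaling, we may take $\sigma=1$. Integration by parts shows that, for every regular $\mu$ and every $y$,
$$\mathrm{Def}_{\mathcal N_y}(\mu)=\Phi_2(\mu)-\Phi_2(\mathcal N_0).$$
We write $\mathrm{Def}(\mu)$ for this common value and put $D=\mathrm{Def}(Q)$. By (2), every decomposition satisfies
$$\int\mathrm{Def}(\mu)\,dM=D+\tfrac12\mathcal J(M)-\mathcal I(M).\tag{11}$$
For the pure states at any scale $c\ge2$, inequality (4) shows that the right-hand side is at most $D$.

We use Theorem 1 of Fathi et al. (2016): if $\mu$ has mean $y_\mu$ and is $\texttt{Poinc}(1/\lambda)$, then
$$\mathrm{KL}(\mu,\mathcal N_{y_\mu})\le\frac{\theta(\lambda)}2\,\mathrm{FI}(\mu,\mathcal N_{y_\mu}),\qquad\theta(\lambda)=\frac{1-\lambda+\lambda\log\lambda}{(1-\lambda)^2},\quad\theta(1)=\tfrac12.$$

*(i)* Take the pure states at scale $2$, which are $\texttt{Poinc}(1)$. Then $\mathrm{KL}(\mu,\mathcal N_{y_\mu})\le\mathrm{Def}(\mu)$. Let $\zeta$ be the law of $y_\mu$. Joint convexity of $\mathrm{KL}$ and (11) give the claim.

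For optimality, take $d=1$ and $Q=\mathcal N(0,s)$ with $s<1$. For every $\zeta$, Jensen's inequality gives $\mathbb E_Q\log\int e^{hy-y^2/2}d\zeta(y)\le0$. The best mixture is therefore $\mathcal N_0$ itself. The ratio of the two sides is
$$\frac{s-1-\log s}{s^{-1}-1+\log s},$$
which tends to $1$ as $s\uparrow1$.

*(ii)* The first inequality follows from (11), because $\mathcal I(M)\le S(p)$ and $\mathrm{Def}(Q_j)\le\frac12\mathrm{FI}(Q_j,\mathcal N_{y_j})$.

For the second, take the pure states at scale $4$. Theorem 2 gives $\mathcal I(M)\le2D$ and $\mathcal J(M)\le2D$. Since $\theta(\frac12)<\frac23$, we have $\mathrm{FI}(\mu,\mathcal N_{y_\mu})\le6\,\mathrm{Def}(\mu)$. Thus, for $\mu\sim M$ and $h\sim\mu$,
$$\mathbb E\|s_\mu(h)+h-y_\mu\|^2\le6D.\tag{12}$$

Let $\mu'$ be a conditionally independent copy of $\mu$ given $h$, and put $Y=y_\mu$ and $Y'=y_{\mu'}$. These variables have the same law, and $I(Y;Y')\le\mathcal I(M)\le2D$ by data processing. Moreover,
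$$\mathbb E\|s_\mu(h)-s_{\mu'}(h)\|^2=2\mathcal J(M)\le4D.$$
By (12) and the triangle inequality, $\mathbb E\|Y-Y'\|^2\le(2\sqrt6+2)^2D\le49D$.

Apply Lemma 14 with $a=49D$. Let $y_j$ be the values of $q(Y)$, let $p_j$ be their probabilities, and let $Q_j$ be the law of $h$ given $q(Y)=y_j$. The vector $s_\mu(h)+h-y_\mu$ is centred given $\mu$, so Lemma 1 and (12) yield
$$\sum_jp_j\,\mathrm{FI}(Q_j,\mathcal N_{y_j})\le\mathbb E\|s_\mu(h)+h-q(Y)\|^2\le6D+\mathbb E\|Y-q(Y)\|^2.$$
Adding $S(p)$ and using Lemma 14 bounds the total by a universal multiple of $D$. ∎
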